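\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\Vad}{\mathcal V_{ad}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pa}{\partial}

\title{\bf The critical horizon of the maximum principle for robust control of quadratic BSDEs with uncertain risk aversion}
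\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We study robust control of scalar quadratic BSDEs with bounded data and a convex control domain. The risk aversion, that is, the Lipschitz constant of the $z$-gradient of the generator, depends on the model and may be unbounded. For each of three classes of generators (entropic, convex or concave, and general) we give an explicit $\tau\in[0,\infty]$ such that the local maximum principle holds on the last $\tau$ units of time. It is determined by the tail of the risk aversion, the Lipschitz constant of the diffusion and the range of the data. With a single prior, whatever the law of the risk aversion, $\tau$ cannot be increased: at earlier times the averaged gradient of the Hamiltonian can diverge. If the law has a regular tail and moments of all orders, this gradient can instead be a constant of the wrong sign, because the cost has a H\"older cusp. The wrong-sign example for the entropic class has deterministic coefficients. The other examples use bounded random terminal claims.

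\medskip
\noindent{\bf Key words:} quadratic BSDE, model uncertainty, risk aversion, maximum principle, counterexample

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 60H10, 49K45

\section{Introduction}

The maximum principle expresses optimality of a control as a pointwise condition on a Hamiltonian. For controlled diffusions its general form is due to Peng \cite{P90}. For recursive costs, the local form is due to Peng \cite{P93} and the global form to Hu \cite{Hu}. Quadratic generators were treated by Hu, Ji and Xu \cite{HJX} with bounded terminal values, and recently by Hu, Li and Wen \cite{HLW} with unbounded ones under a convexity assumption. Delarue and Lavigne \cite{DL} studied a related robust mean-field problem. For a family of recursive models indexed by an unknown parameter, Hu and Wang \cite{HW} proved a maximum principle with Lipschitz generators. Hao, Wen and Zhang \cite{HWZ} extended it to quadratic generators, and theirs is the work closest to ours.

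Assumption 1 of \cite{HWZ} makes the difference of any two generators bounded, so all models share the same quadratic term. Yet in Example 2.2 of that paper the coefficient of this term, the risk aversion, is itself uncertain. We ask how much uncertainty about the risk aversion the maximum principle can bear.

Let $\Theta$ be a locally compact Polish space and $V\subset\R^m$ a nonempty convex set. As in \cite{HWZ}, the state equation is
\begin{equation}\label{state}
\left\{\begin{aligned}
dX^v_\theta(t)&=b_\theta(t,X^v_\theta(t),\E[X^v_\theta(t)],v(t))\,dt+\sigma_\theta(t,X^v_\theta(t),v(t))\,dW(t),\\
dY^v_\theta(t)&=-f_\theta(t,X^v_\theta(t),\E[X^v_\theta(t)],Y^v_\theta(t),Z^v_\theta(t),v(t))\,dt+Z^v_\theta(t)^\top dW(t),\\
X^v_\theta(0)&=x_0\in\R^n,\qquad Y^v_\theta(T)=\Phi_\theta(X^v_\theta(T),\E[X^v_\theta(T)]).
\end{aligned}\right.
\end{equation}
Given a set $\cQ$ of priors on $\Theta$, the cost to be minimized is
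\begin{equation}\label{cost}
J(v)=\sup_{Q\in\cQ}\int_\Theta J_\theta(v)\,Q(d\theta),\qquad
J_\theta(v)=\E[\phi_\theta(X^v_\theta(T))]+\gamma_\theta(Y^v_\theta(0)).
\end{equation}
Three quantities in our hypotheses (Assumption \ref{ass}) matter. The diffusion is $L$-Lipschitz in $x$. The terminal value plus the running cost at $z=0$ lies in $[0,D]$. The gradient $\pa_zf_\theta$ is $\kappa_\theta$-Lipschitz in $z$, and $\kappa_\theta$ need not be bounded. We attach a weight to each of three classes of generators:
\begin{equation}\label{weights}
\begin{array}{ll}
\text{class 1 (entropic):}& w_1(\kappa,s)=\exp\big(L\sqrt{2sD\kappa}\big),\\[3pt]
\text{class 2 (convex or concave in $z$):}& w_2(\kappa,s)=\exp\big(\tfrac12L^2sD\kappa\big),\\[3pt]
\text{class 3 (general):}& w_3(\kappa,s)=\exp\big(\tfrac12L^2s\,e^{D\kappa/2}\big).
\end{array}
\end{equation}
The \emph{critical horizon} of class $k$ is
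\begin{equation}\label{tau}
\tau_k=\sup\Big\{s\ge0:\ \sup_{Q\in\cQ}\int_\Theta w_k(\kappa_\theta,s)\,Q(d\theta)<\infty\Big\}.
\end{equation}

Averaging over the risk aversion is natural even with a single prior. Mixtures of entropic certainty equivalents were characterized by Goovaerts, Kaas, Laeven and Tang \cite{GKLT}. Mu, Pomatto, Strack and Tamuz \cite{MPST} showed that they exhaust the monotone additive statistics of bounded random variables, if infinite parameters are allowed. Investment with random risk aversion is studied in \cite{DS}. We know of no earlier result that relates the validity of the maximum principle to the tail of the risk aversion.

There are three difficulties. (i) The usual BMO estimates are too crude in their dependence on $\kappa_\theta$, so we replace them by explicit supermartingales (Proposition \ref{key}). (ii) A counterexample needs a control that is optimal against \emph{all} adapted controls and still violates the first-order condition. (iii) In classes 2 and 3 we need bounded terminal values whose adjoint measures give the Brownian motion tails as heavy as the upper bound permits (Lemma \ref{claims}).

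Under Assumption \ref{ass}, our contributions are as follows. First, for a problem of class $k$, the local maximum principle holds with one worst-case prior at almost all times $t>T-\tau_k$ (Theorem \ref{MP}). For bounded $\kappa_\theta$ we have $\tau_k=\infty$, which is the situation of \cite{HWZ}. Second, fix any law of $\kappa_\theta$ under a single prior. The principle holds on the whole time interval, with an absolutely convergent average, for all problems of class $k$ if and only if $T\le\tau_k$ (Corollary \ref{iff}). Third, suppose that this law has a regular tail (Definition \ref{reg}) and, if $k\ne1$, moments of all orders. For every $t_0\in(0,T-\tau_k)$ we construct a scalar problem in which $\pa_vH_\theta$ is a constant of the wrong sign on $[0,t_0)$, for every model and every optimal control (Theorem \ref{counter}). For such laws, if $\tau_k<T$, the critical H\"older exponent of the cost is $\sqrt{\tau_k/T}$ in all three classes (Remark \ref{sharpholder}). The example of Theorem \ref{counter} for class 1 has deterministic coefficients. The other examples contain a bounded random claim, as does \cite[Example 2.2]{HWZ}.

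Section 2 illustrates the results, and Section 3 sets up the problem. Section 4 contains the estimates and the variational inequality. Section 5 proves the maximum principle and its sharpness.

\section{Two examples}

In both examples there is one prior, and $\pi$ denotes the law of $\kappa_\theta$.

\begin{example}[risk-sensitive control with an unknown risk parameter]
Let $\Theta=[0,\infty)$ and $f_\theta=\theta|z|^2/2$, and let nothing else depend on $\theta$. If $\gamma$ is the identity on $[0,D]$, then
\[
J(v)=\E[\phi(X^v(T))]+\int\frac1\theta\log\E\big[e^{\theta\Phi(X^v(T))}\big]\,\pi(d\theta).
\]
This problem is of class 1. For an exponential law, $\tau_1=\infty$. If $\pi((\kappa,\infty))=e^{-c\sqrt\kappa}$, then $\tau_1=c^2/(2L^2D)$. For a lognormal law, $\tau_1=0$, and the maximum principle can fail on an arbitrarily short horizon, even with $\phi$ and $\Phi$ smooth and bounded.
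\end{example}

\begin{example}[the generator of a constrained investor]
Exponential utility maximization under a cone constraint leads to a convex quadratic BSDE whose terminal value is a claim; see \cite{RE} and \cite[Example 2.2]{HWZ}. For a half-line constraint and zero risk premium the generator is $\kappa_\theta(z^+)^2/2$, up to the sign of $W$. Use this generator in \eqref{state}, with a terminal value equal to a bounded claim plus a function of the state. The problem is of class 2. If $\pi$ is exponential with rate $c$, then $\tau_2=2c/(L^2D)$. Thus a law that is harmless for the entropic generator now gives a finite critical horizon. A half-normal law has $\tau_2=\infty$ but $\tau_3=0$. For it, the principle can fail on every horizon once $(z^+)^2$ is replaced by $z|z|$.
\end{example}

\section{Problem formulation}

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\cF_t)$. We write $\beta\cdot W=\int_0^\cdot\beta^\top dW$ and denote the stochastic exponential by $\cE$. The space $\cS^p$ consists of continuous adapted processes whose supremum is in $L^p$. The conjugate exponent of $p$ is $p^*$, and matrices carry the Hilbert--Schmidt norm. Positive constants $c,C$ may change from line to line.

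\subsection{BMO-martingales and quadratic BSDEs}

Call $(\xi,F)$ \emph{standard data with constant $K$} if $\xi$ is $\cF_T$-measurable, $F(t,y,z)$ is progressively measurable and $C^1$ in $(y,z)$, and
\[
|\xi|,\ |F(t,y,0)|,\ |\pa_yF|\le K,\qquad |\pa_zF|\le K(1+|z|).
\]
We use two known facts.
\begin{itemize}
\item For standard data, the BSDE $dY=-F(t,Y,Z)dt+Z^\top dW$, $Y_T=\xi$, has a unique solution with $Y$ bounded. Both $\|Y\|_\infty$ and $\|Z\cdot W\|_{BMO}$ are bounded in terms of $K$ and $T$ (see \cite{Kob,HIM} and \cite[Theorem 3.2]{HWZ}).
\item If $\|M\|_{BMO}\le K$, then $\cE(M)$ is a uniformly integrable martingale, and every moment of $\langle M\rangle_T$ is bounded in terms of $K$. There are $p>1$ and $C$, depending only on $K$, for which the reverse H\"older inequality $\E[\cE(M)_T^p\,|\,\cF_t]\le C\cE(M)_t^p$ holds \cite{Kaz}.
\end{itemize}
The \emph{sensitivity process} of the data is
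\[
\Gamma_t=\exp\Big(\int_0^t\pa_yF(r,Y_r,Z_r)\,dr\Big)\,\cE\big(\pa_zF(\cdot,Y,Z)\cdot W\big)_t .
\]
We can write $F(t,Y,Z)-F(t,Y,0)=\hat\beta^\top Z$ with $\hat\beta\cdot W\in BMO$. Under the measure with density $\cE(\hat\beta\cdot W)_T$,
\begin{equation}\label{range}
Y_t=\hat\E\Big[\xi+\int_t^TF(r,Y_r,0)\,dr\,\Big|\,\cF_t\Big].
\end{equation}
The next lemma is of a familiar type (compare \cite{BC}). We prove the version we need.

\begin{lemma}\label{stab}
Let $(\xi^i,F^i)$, $i\ge1$, and $(\xi,F)$ be standard data with a common constant. Suppose that $\xi^i\to\xi$ in probability. Suppose also that $F^i,\pa_yF^i,\pa_zF^i$ converge to $F,\pa_yF,\pa_zF$ locally uniformly in $(y,z)$, in $dt\times d\PP$-measure. Put $h^i_t=(F^i-F)(t,Y_t,Z_t)$.
\begin{enumerate}[\rm(i)]
\item $Y^i_0\to Y_0$, and $\Gamma^i\to\Gamma$ in $\cS^p$ for some $p>1$.
\item Let $0\ne\lambda_i\to0$. If $(\xi^i-\xi)/\lambda_i\to\dot\xi$ in $L^p(\PP)$ and $h^i/\lambda_i\to\dot h$ in $L^p(dt\times d\PP)$ for every finite $p$, then
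\[
\frac{Y^i_0-Y_0}{\lambda_i}\to\E\Big[\Gamma_T\dot\xi+\int_0^T\Gamma_t\dot h_t\,dt\Big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(a^i,\beta^i)$ be the average of $(\pa_yF^i,\pa_zF^i)$ over the segment from $(Y,Z)$ to $(Y^i,Z^i)$, and set $G^i_t=\exp(\int_0^ta^i\,dr)\cE(\beta^i\cdot W)_t$. The martingales $\beta^i\cdot W$ are bounded in $BMO$, and Girsanov's theorem gives
\begin{equation}\label{lin}
G^i_t(Y^i_t-Y_t)=\E\Big[G^i_T(\xi^i-\xi)+\int_t^TG^i_rh^i_r\,dr\,\Big|\,\cF_t\Big].
\end{equation}
Since $|h^i|\le C(1+|Z|^2)$, the variables $|\xi^i-\xi|+\int_0^T|h^i|dt$ tend to zero in every $L^p$. By the reverse H\"older and Doob inequalities, so does $\sup_t|Y^i_t-Y_t|$. It\^o's formula then yields
\[
\E\int_0^T|Z^i-Z|^2dt\le\E|\xi^i-\xi|^2+C\,\E\Big[\sup_t|Y^i_t-Y_t|\int_0^T(1+|Z|^2+|Z^i|^2)\,dt\Big]\to0 .
\]
Hence the coefficients of $G^i$ and of $\Gamma^i$ converge to those of $\Gamma$ in $L^2(dt\times d\PP)$. So $G^i$ and $\Gamma^i$ converge to $\Gamma$ uniformly in probability. They are bounded in $\cS^{p_0}$ for some $p_0>1$, and therefore converge in $\cS^p$ for $p<p_0$. This proves (i). For (ii), divide \eqref{lin} at $t=0$ by $\lambda_i$ and let $i\to\infty$.
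\end{proof}

\subsection{The control problem}

The set $\Vad$ of admissible controls consists of the progressively measurable $V$-valued processes with $\E\int_0^T|v|^pdt<\infty$ for every $p\ge1$.

\begin{assumption}\label{ass}
There are constants $C_0,L>0$ and $D_0,D_1\ge0$ with $D:=D_0+D_1T>0$, and a continuous function $\theta\mapsto\kappa_\theta\in[0,\infty)$, with the following properties.
\begin{enumerate}[\rm(i)]
\item $b_\theta,\sigma_\theta,f_\theta$ are progressively measurable, $\Phi_\theta$ is $\cF_T$-measurable, and $\phi_\theta,\gamma_\theta$ are deterministic. For each $(t,\omega)$ these functions are differentiable in their variables among $(x,x',y,z,v)$. They and their first derivatives are jointly continuous in $\theta$ and those variables.
\item All first derivatives other than $\pa_zf_\theta$ are bounded by $C_0$. So are $\phi_\theta$, $\gamma_\theta$ and $\pa_zf_\theta|_{z=0}$. Moreover $|b_\theta(t,0,0,v)|+|\sigma_\theta(t,0,v)|\le C_0(1+|v|)$.
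\item $\sigma_\theta$ is $L$-Lipschitz in $x$, and $\pa_zf_\theta$ is $\kappa_\theta$-Lipschitz in $z$.
\item $0\le\Phi_\theta\le D_0$ and $0\le f_\theta|_{z=0}\le D_1$.
\item $\cQ$ is nonempty, convex and weakly compact.
\end{enumerate}
\end{assumption}

The setting of \cite{HWZ}, with its Lipschitz constants understood to be uniform in $\theta$, reduces to the case of bounded $\kappa_\theta$. Indeed $Y$ is uniformly bounded there, and (iv) is obtained by truncating $f_\theta$ in $y$ and adding a deterministic affine function of time to $Y$.

\begin{definition}
A generator $F$ is of \emph{class 1} if $F-a|z|^2/2$ is affine in $z$ for some constant $a$. It is of \emph{class 2} if it is always convex in $z$ or always concave in $z$. Every generator is of \emph{class 3}. A problem is of class $k$ if every $f_\theta$ is.
\end{definition}

Under Assumption \ref{ass}, equation \eqref{state} is uniquely solvable. By standard SDE estimates and Lemma \ref{stab}, $J_\theta(v)$ is bounded and continuous in $\theta$. Hence the set $\cQ^v$ of priors attaining the supremum in \eqref{cost} is nonempty, convex and compact. A control is \emph{optimal} if it minimizes $J$ over $\Vad$.

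\section{Variational inequality}

Throughout this section Assumption \ref{ass} holds and the problem is of class $k$.

\subsection{Variational equation}

Fix $\bar v\in\Vad$. Denote its state by $(\bar X_\theta,\bar Y_\theta,\bar Z_\theta)$ and its sensitivity process by $\Gamma_\theta$. Derivatives of the coefficients are evaluated along this state. For a bounded progressively measurable $u$, let $X^1_\theta(0)=0$ and
\[
dX^1_\theta=\big(\pa_xb_\theta X^1_\theta+\pa_{x'}b_\theta\E[X^1_\theta]+\pa_vb_\theta u\big)dt+\sum_{i=1}^d\big(\pa_x\sigma^i_\theta X^1_\theta+\pa_v\sigma^i_\theta u\big)dW^i .
\]
Define
\begin{equation}\label{Ups}
\begin{aligned}
\Upsilon_\theta(u)=\E[\pa_x\phi_\theta X^1_\theta(T)]+\gamma_\theta'(\bar Y_\theta(0))\,\E\Big[&\Gamma_\theta(T)\big(\pa_x\Phi_\theta X^1_\theta(T)+\pa_{x'}\Phi_\theta\E[X^1_\theta(T)]\big)\\
&+\int_0^T\Gamma_\theta\big(\pa_xf_\theta X^1_\theta+\pa_{x'}f_\theta\E[X^1_\theta]+\pa_vf_\theta u\big)dt\Big].
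\end{aligned}
\end{equation}
If $\bar v+u\in\Vad$ and $\lambda\in[0,1]$, let $\Upsilon^\lambda_\theta(u)$ be the same expression computed along $\bar v+\lambda u$. To estimate it, we first dominate the forward variation by an exponential martingale without losing the constant $L$.

\begin{lemma}\label{dom}
Let $s\in(0,T]$. Suppose that $d\zeta=\hat b\,dt+\hat\sigma\,dW$, that $\zeta=0$ on $[0,T-s]$, and that $|\hat b|\le K(1+|\zeta|)$ and $|\hat\sigma|\le L|\zeta|+K$ for some $K>0$. Then there is a progressively measurable $\nu$ with $|\nu|\le L\one_{[T-s,T]}$ such that
\[
1+|\zeta_t|\le C\,\cE(\nu\cdot W)_t,\qquad t\in[0,T],
\]
where $C$ depends only on $K,L,T$.
\end{lemma}

\begin{proof}
Put $R=K/L$, $\rho=(R^2+|\zeta|^2)^{1/2}$ and $N=R+\rho$. Then $|\hat\sigma|\le LN$, $N\le2\rho$ and $1+|\zeta|\le CN$. The drift of $N$ is at most $|\hat b|+|\hat\sigma|^2/(2\rho)\le CN$. Its martingale part is $N\nu^\top dW$, where $\nu=\hat\sigma^\top\zeta/(\rho N)$ has the required bound. Hence $N_t\le2Re^{Ct}\cE(\nu\cdot W)_t$.
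\end{proof}

The following estimate is the source of the weights \eqref{weights}. Its proof uses Burkholder's method of special functions; see \cite{Os}.

\begin{proposition}\label{key}
Let $(\xi,F)$ be standard data with $F$ of class $k$. Assume that $|\pa_yF|\le C_0$, $|\pa_zF(t,y,0)|\le C_0$, that $\pa_zF$ is $\kappa$-Lipschitz in $z$, and that
\begin{equation}\label{hyp}
0\le\xi+\int_0^TF(t,Y_t,0)\,dt\le D .
\end{equation}
Let $s\in(0,T]$, $\alpha\in(0,1]$ and $s'>\alpha^2s$. Then for every progressively measurable $\nu$ with $|\nu|\le L\one_{[T-s,T]}$,
\[
\sup_{t\le T}\E\big[\Gamma_t\,\cE(\nu\cdot W)_t^\alpha\big]\le C\,w_k(\kappa,s'),
\]
where $C$ depends only on $C_0,L,T,\alpha,s,s'$.
\end{proposition}

\begin{proof}
{\bf Step 1: reduction.} Put $e_t=\pa_zF(t,Y_t,0)$, $d\tilde\PP=\cE(e\cdot W)_T\,d\PP$ and $\tilde W=W-\int_0^\cdot e\,dt$. Set
\[
g_t(z)=F(t,Y_t,z)-F(t,Y_t,0)-e_t^\top z,\qquad \beta=\nabla g(Z),\qquad G=\cE(\beta\cdot\tilde W).
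\]
Then $\Gamma\le e^{C_0T}\cE(e\cdot W)G$. Since $\alpha^2\le\alpha$, also $\cE(\nu\cdot W)^\alpha\le e^{LC_0T}\cE(\alpha\nu\cdot\tilde W)$. H\"older's inequality under $\tilde\PP$ gives, for every $p>1$,
\begin{equation}\label{hold}
\E\big[\Gamma_t\,\cE(\nu\cdot W)_t^\alpha\big]\le C\,\|G_t\|_{L^p(\tilde\PP)}\exp\big(\tfrac12(p^*-1)\alpha^2L^2s\big).
\end{equation}
If $\kappa=0$, then $G=1$ and we are done. Otherwise put
\[
A=\kappa D,\qquad U_t=\kappa\Big(Y_t+\int_0^tF(r,Y_r,0)\,dr\Big).
\]
By \eqref{range} and \eqref{hyp}, $U$ takes values in $[0,A]$. Replace $Z$ by $\kappa Z$ and $g$ by $\kappa g(\cdot/\kappa)$, which does not change $\beta$. Now $g(0)=0$, $\nabla g(0)=0$, $\nabla g$ is $1$-Lipschitz, and $dU=-g(Z)dt+Z^\top d\tilde W$.

For a positive $C^2$ function $h$ on $[0,A]$, the $\tilde\PP$-drift of $G^ph(U)$ is $G^p$ times
\begin{equation}\label{drift}
\tfrac12h''(U)|Z|^2+h'(U)\big(p\beta^\top Z-g(Z)\big)+\tfrac12p(p-1)h(U)|\beta|^2 .
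\end{equation}
If this is nonpositive, then $G^ph(U)$ is a supermartingale and $\tilde\E[G_t^p]\le\max h/\min h$.

{\bf Step 2: class 1.} Here $g(z)=a|z|^2/2$ with $|a|\le1$, so $G_t=e^{a(U_t-U_0)}\le e^A$. As $\tilde\E[G_t]\le1$, we get $\|G_t\|_{L^p(\tilde\PP)}\le e^{A/p^*}$. Choose $p^*=1+\sqrt{2A/(\alpha^2L^2s)}$. The right side of \eqref{hold} is then at most $C\exp(\alpha L\sqrt{2sA})\le Cw_1(\kappa,s')$.

{\bf Step 3: class 2.} Replacing $(U,Z,g)$ by $(A-U,-Z,-g(-\,\cdot))$ if necessary, we may assume that $g$ is convex. Then $g\ge0$, and $\beta^\top Z-g(Z)\ge|\beta|^2/2$ because $\nabla g$ is $1$-Lipschitz. Hence $p\beta^\top Z-g(Z)\ge p|\beta|^2/2$. Take $h(y)=A+1-y$ and $p^*=A+2$. Then $(p-1)h\le1$, so \eqref{drift} is nonpositive and $\tilde\E[G_t^p]\le A+1$. The right side of \eqref{hold} is at most
\[
C(A+1)\exp\big(\tfrac12(A+1)\alpha^2L^2s\big)\le Cw_2(\kappa,s').
\]

{\bf Step 4: class 3.} Taylor's formula at $Z$ gives $|\beta^\top Z-g(Z)|\le|Z|^2/2$. Since $|\beta|\le|Z|$, it follows that $|p\beta^\top Z-g(Z)|\le(p-\frac12)|Z|^2$. Take $p^*=e^{A/2}+1$, so that $p-1=e^{-A/2}$, and
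\[
h(y)=h_0(|y-A/2|),\qquad h_0(y)=pe^{(p-1)y}-(p-1)e^{py}=(p-1)e^{(p-1)y}(p^*-e^y).
\]
We have $h_0'(0)=0$, so $h$ is $C^2$. On $[0,A/2]$ we have $h_0'\le0$ and $p-1\le h_0\le1$. Moreover
\[
h''+(2p-1)|h'|+p(p-1)h=0 .
\]
So \eqref{drift} is nonpositive and $\tilde\E[G_t^p]\le e^{A/2}$. The right side of \eqref{hold} is at most $Ce^{A/2}\exp(\frac12e^{A/2}\alpha^2L^2s)\le Cw_3(\kappa,s')$.
\end{proof}

\begin{proposition}\label{deriv}
Let $s\in(0,T]$ and $s'>s$. Let $u$ be bounded, progressively measurable and zero on $[0,T-s)$. Then $\Upsilon_\theta(u)$ is continuous in $\theta$, and
\begin{equation}\label{bound}
|\Upsilon_\theta(u)|\le C\|u\|_\infty\,w_k(\kappa_\theta,s'),
\end{equation}
with $C$ independent of $\theta$, $u$ and $\bar v$. If $\bar v+u\in\Vad$, then $\frac{d}{d\lambda}J_\theta(\bar v+\lambda u)=\Upsilon^\lambda_\theta(u)$ on $[0,1]$. This derivative is jointly continuous in $(\theta,\lambda)$ and satisfies the same bound.
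\end{proposition}

\begin{proof}
The forward coefficients have bounded continuous derivatives. By the standard SDE estimates and dominated convergence, $X_\theta^{\bar v+\lambda u}$ is differentiable in $\lambda$ in every $\cS^p$, and its derivative solves the variational equation along $\bar v+\lambda u$. For the same reason, the state and the solution of the variational equation depend continuously on the parameters in every $\cS^p$. Since $\kappa_\theta$ is locally bounded, Lemma \ref{stab} gives the derivative formula and the continuity statements.

For \eqref{bound}, assume $\|u\|_\infty=1$. The $L^2$ estimate for SDEs gives $|\E[X^1_\theta(t)]|\le C$, so Lemma \ref{dom} applies to $X^1_\theta$. Insert the resulting bound in \eqref{Ups} and use Proposition \ref{key} with $\alpha=1$. Condition \eqref{hyp} holds by Assumption \ref{ass}(iv).
\end{proof}

The same estimate controls the cost beyond the critical horizon.

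\begin{proposition}\label{holder}
If $\alpha\in(0,1]$ and $\alpha^2T<\tau_k$, then $|J(v')-J(v)|\le C\|v'-v\|_\infty^\alpha$ for all $v,v'\in\Vad$.
\end{proposition}

\begin{proof}
As $J$ is bounded, we may assume $\lambda:=\|v'-v\|_\infty\in(0,1)$. Fix $\theta$ and $s'\in(\alpha^2T,\tau_k)$. Let $F,F'$ be the generators obtained by inserting $v,v'$ and their forward states in $f_\theta$, and let $Y,Y'$ be the backward states.

Apply Lemma \ref{dom} with $s=T$ to $\zeta=(X^{v'}_\theta-X^v_\theta)/\lambda$, whose mean is bounded. Put $M=\cE(\nu\cdot W)$ and $\rho=\inf\{t:\lambda M_t\ge1\}\wedge T$. We have $\lambda M\le1$ on $[0,\rho]$, and $\lambda M_\rho=1$ if $\rho<T$. Since $Y$ and $Y'$ take values in $[0,D]$,
\begin{equation}\label{stopped}
|Y'_\rho-Y_\rho|\le C(\lambda M_\rho)^\alpha,\qquad \sup_{y,z}|F'-F|(t,y,z)\le C(\lambda M_t)^\alpha\quad(t\le\rho).
\end{equation}
For $l\in[0,1]$, consider the terminal value $(1-l)Y_\rho+lY'_\rho$ and the generator equal to $(1-l)F+lF'$ on $[0,\rho]$. After $\rho$, let the generator be the quadratic term $a|z|^2/2$ of $f_\theta$ if $k=1$, and zero otherwise. These data are of class $k$. They satisfy \eqref{hyp}, because \eqref{range} gives $0\le Y_\rho,Y'_\rho\le D_0+D_1(T-\rho)$.

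The initial value of the solution is $Y_0$ for $l=0$ and $Y'_0$ for $l=1$. By Lemma \ref{stab}(ii) it is differentiable in $l$. By \eqref{stopped} and Proposition \ref{key}, applied with $\nu\one_{[0,\rho]}$, the derivative is bounded by $C\lambda^\alpha w_k(\kappa_\theta,s')$. The term with $\phi_\theta$ changes by at most $C\lambda$. Integrating in $\theta$ completes the proof.
\end{proof}

\subsection{Variational inequality}

Let $\bar v$ be optimal and assume $\tau_k>0$. Let $\cU$ be the set of bounded processes $u$ such that $\bar v+u\in\Vad$ and $u=0$ on $[0,T-s)$ for some $s\in(0,T]$ with $s<\tau_k$. This set is convex. The next proof follows the weak convergence and minimax argument of \cite{HW,HWZ}, with uniform integrability in place of boundedness.

\begin{theorem}\label{VI}
There is $\bar Q\in\cQ^{\bar v}$ such that $\int_\Theta\Upsilon_\theta(u)\,\bar Q(d\theta)\ge0$ for all $u\in\cU$.
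\end{theorem}

\begin{proof}
{\bf Step 1.} Fix $u\in\cU$ and a corresponding $s$. Choose $s'>s$ and $p>1$ with $p^2s'<\tau_k$. Since $w_k(\kappa,s')^p\le w_k(\kappa,p^2s')$, Proposition \ref{deriv} shows that $\Upsilon^\lambda_\theta(u)$ is bounded in $L^p(Q)$, uniformly in $Q\in\cQ$ and $\lambda$. It is also jointly continuous. Therefore
\begin{equation}\label{conv}
\int\Upsilon^{\lambda_i}_\theta(u)\,Q_i(d\theta)\to\int\Upsilon_\theta(u)\,Q(d\theta)
\end{equation}
whenever $\lambda_i\to0$ in $[0,1]$ and $Q_i\to Q$ weakly in $\cQ$.

{\bf Step 2.} Choose $Q_i\in\cQ^{\bar v+u/i}$. By optimality,
\[
\int J_\theta(\bar v+u/i)\,Q_i(d\theta)\ge J(\bar v)\ge\int J_\theta(\bar v)\,Q_i(d\theta).
\]
The mean value theorem gives $\lambda_i\in(0,1/i)$ with $\int\Upsilon^{\lambda_i}_\theta(u)\,dQ_i\ge0$. Along a subsequence, $Q_i\to Q\in\cQ$. As $J_\theta(\bar v+\lambda u)$ is bounded and jointly continuous, the first inequality above shows that $Q\in\cQ^{\bar v}$. By \eqref{conv}, $\int\Upsilon_\theta(u)\,dQ\ge0$.

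{\bf Step 3.} Let $u_1,\dots,u_N\in\cU$. The vectors $(\int\Upsilon_\theta(u_i)\,dQ)_{i\le N}$, $Q\in\cQ^{\bar v}$, form a convex set, which is compact by \eqref{conv}. Suppose that it misses the nonnegative orthant. Separation and the linearity of $\Upsilon_\theta$ then give a convex combination $u$ of the $u_i$ with $\int\Upsilon_\theta(u)\,dQ<0$ for all $Q\in\cQ^{\bar v}$. This contradicts Step 2. Hence the compact sets $\{Q\in\cQ^{\bar v}:\int\Upsilon_\theta(u)\,dQ\ge0\}$, $u\in\cU$, have the finite intersection property, and so have a common point.
\end{proof}

\section{The maximum principle and its sharpness}

We use the Hamiltonian of \cite{HWZ},
\[
H_\theta=q^\top b_\theta+\sum_{i=1}^d(r^i)^\top\sigma^i_\theta-pf_\theta,
\]
and the corresponding adjoint equation along $\bar v$:
\begin{equation}\label{adj}
\left\{\begin{aligned}
dp_\theta&=\pa_yf_\theta\,p_\theta\,dt+p_\theta\,\pa_zf_\theta^\top dW,\qquad p_\theta(0)=-\gamma'_\theta(\bar Y_\theta(0)),\\
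-dq_\theta&=\big(\pa_xH_\theta+\E[\pa_{x'}H_\theta]\big)dt-r_\theta\,dW,\\
q_\theta(T)&=\pa_x\phi_\theta-p_\theta(T)\pa_x\Phi_\theta-\E[p_\theta(T)\pa_{x'}\Phi_\theta].
\end{aligned}\right.
\end{equation}
Thus $p_\theta=-\gamma'_\theta(\bar Y_\theta(0))\Gamma_\theta$ belongs to $\cS^p$ for some $p>1$ depending on $\theta$. The equation for $(q_\theta,r_\theta)$ is a Lipschitz mean-field BSDE with $L^p$ data. It has a unique solution with $q_\theta\in\cS^p$ and $\E(\int_0^T|r_\theta|^2dt)^{p/2}<\infty$ \cite{CXZ}.

Let $\Lambda_\theta(t)$ be $\pa_vH_\theta$ evaluated along the state and adjoint processes. Since $X^1_\theta$ has all moments, It\^o's formula for $q_\theta^\top X^1_\theta$ gives
\begin{equation}\label{dual}
\Upsilon_\theta(u)=\E\int_0^T\langle\Lambda_\theta(t),u(t)\rangle\,dt
\end{equation}
for every bounded progressively measurable $u$. By Proposition \ref{deriv}, $\theta\mapsto\Lambda_\theta$ is weakly continuous into the separable space of progressively measurable processes in $L^1(dt\times d\PP)$. By Pettis' theorem it is strongly measurable, so we can fix a version that is jointly measurable in $(\theta,t,\omega)$.

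\begin{theorem}[maximum principle]\label{MP}
Let Assumption \ref{ass} hold, let the problem be of class $k$, and let $\bar v$ be optimal. There is $\bar Q\in\cQ^{\bar v}$ such that, for $dt\times d\PP$-almost every $(t,\omega)\in[0,T]\times\Omega$ with $t>T-\tau_k$,
\begin{equation}\label{mp}
\int_\Theta|\Lambda_\theta(t)|\,\bar Q(d\theta)<\infty\qquad\text{and}\qquad
\int_\Theta\langle\Lambda_\theta(t),v-\bar v(t)\rangle\,\bar Q(d\theta)\ge0\quad\text{for all }v\in V .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\tau_k>0$. Take $\bar Q$ from Theorem \ref{VI}, and let $s\in(0,T]$ and $s<s'<\tau_k$. Taking the supremum over $|u|\le\one_{[T-s,T]}$ in \eqref{bound} and \eqref{dual} gives
\[
\E\int_{T-s}^T|\Lambda_\theta|\,dt\le Cw_k(\kappa_\theta,s').
\]
The right side is $\bar Q$-integrable. This proves the first assertion on $[T-s,T]$ and justifies Fubini's theorem.

Let $v\in V$, and let $E\subset[T-s,T]\times\Omega$ be a progressively measurable set on which $\bar v$ is bounded. Then $(v-\bar v)\one_E\in\cU$. By Theorem \ref{VI} and \eqref{dual}, the second integral in \eqref{mp} has a nonnegative integral over $E$. Hence it is nonnegative almost everywhere on $[T-s,T]\times\Omega$. Finally, let $v$ run through a countable dense subset of $V$ and let $s\uparrow T\wedge\tau_k$.
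\end{proof}

We turn to sharpness. From now on $L,D,T>0$ are given, $n=d=m=1$, $\cQ=\{Q\}$, and $\kappa_\theta$ has a prescribed law $\pi$ under $Q$. Then $\tau_k$ depends only on $\pi,L,D$.

\begin{definition}\label{reg}
Put
\[
\bar\tau_k=\inf\big\{s>0:\ \pi((\kappa,\infty))\ge1/w_k(\kappa,s)\text{ for all large }\kappa\big\}.
\]
We say that $\pi$ has a \emph{regular tail} for class $k$ if $-\log\pi((\kappa,\infty))/\log w_k(\kappa,1)$ has a limit $c_k\in[0,\infty]$ as $\kappa\to\infty$.
\end{definition}

Markov's inequality gives $\tau_k\le\bar\tau_k$. For a regular tail, integration of the tail shows that the two numbers coincide. They equal $c_1^2$ if $k=1$, and $c_k$ if $k=2,3$.

The extremal generators are the multiples of
\[
g_1(z)=\tfrac12z^2,\qquad g_2(z)=\tfrac12(z^+)^2,\qquad g_3(z)=\tfrac12z|z| .
\]
Each $g_k$ is of class $k$ and has a $1$-Lipschitz derivative. Put $\mu_2(A)=A$ and $\mu_3(A)=e^{A/2}$, so that $w_k(\kappa,s)=\exp(\frac12L^2s\,\mu_k(D\kappa))$ for $k=2,3$. The next lemma gives a claim of range $A$ under whose adjoint measure $W_s$ has an upper tail nearly as heavy as that of a Gaussian of variance $s\mu_k(A)$.

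\begin{lemma}\label{claims}
Let $k\in\{2,3\}$, $s>0$ and $\eta\in(0,1)$. There are $A_0,j_0\ge1$ such that, for every $A\ge A_0$, some $\cF_s$-measurable $\xi_A$ with values in $[0,A]$ has the following property. Let $(U,Z)$ solve
\begin{equation}\label{U}
dU=-g_k(Z)\,dt+Z\,dW
\end{equation}
on $[0,s]$ with $U_s=\xi_A$, and let $dR_A=\cE(g_k'(Z)\cdot W)_s\,d\PP$. Then for all integers $j\ge j_0$,
\[
R_A(W_s\ge j)\ge\frac1{16j^2}\exp\Big(-\frac{(1+\eta)j^2}{2s\mu_k(A)}\Big).
\]
\end{lemma}

\begin{proof}
{\bf Step 1: construction.} We choose $Z$, solve \eqref{U} forward on $[0,\infty)$ and put $\xi_A=U_s$. Fix $\delta\in(0,\frac14)$ with $(1+\delta)^4\le(1+\eta)(1-2\delta)$, and put $s_1=(1-2\delta)s$. Choose disjoint $\sigma(W_{\delta s})$-measurable events $E_j\subset\{W_{\delta s}\ge0\}$, $j\ge1$, with $\PP(E_j)=1/(4j^2)$. Let $Z=0$ up to time $\delta s$, and at all times outside $\bigcup_jE_j$. On $E_j$ set
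\[
N=\Big\lceil\frac{(1+\delta)^2j^2}{2\delta s_1}\Big\rceil,\qquad a=\sqrt{2N\delta/s_1},
\]
so that $as_1\ge(1+\delta)j$. The initial value is $U_0=b$, where $b=\sqrt A$ if $k=2$ and $b=(A-\delta)/2$ if $k=3$.

A \emph{climb} started at a stopping time $\varsigma$ follows
\[
B_t=a(W_t-W_\varsigma)-\tfrac12a^2(t-\varsigma)
\]
until it reaches $\delta$ (success) or $-b$ (failure). From time $\delta s$ we run consecutive cycles, defined as follows.
\begin{itemize}
\item If $k=3$, a cycle is one climb. In odd cycles $Z=a$, so $U=b+B$, and success leads to $b+\delta=A-b$. In even cycles $Z=-a$, so $U=A-b-B$, and success leads back to $b$. (This alternation is a discrete form of L\'evy's identity between drawdown and reflection.)
\item If $k=2$, a cycle is a climb with $Z=a$, followed, if it succeeds, by a \emph{reset}. In the climb $U=b+B$. In the reset $Z=-N\sqrt A$, so $dU=-N\sqrt A\,dW$. The reset lasts until $U$ reaches $b$ (success) or $A$ (failure).
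\end{itemize}
Let $\rho$ be the time of the first failure or of the end of the $N$-th cycle, and put $Z=0$ after $\rho$. Then $U$ stays in $[0,A]$, so on $[0,s]$ it is the bounded solution with terminal value $\xi_A$.

We have $g_k'(Z)=a$ during climbs and $g_k'(Z)=0$ otherwise. Thus $\cE(g_k'(Z)\cdot W)\le e^{N\delta}$ on $E_j$, and its terminal value defines a probability $R$ that extends $R_A$. Under $R$, the process $W$ has drift $a$ during climbs and no drift otherwise.

{\bf Step 2: probability of success.} Work under $R(\,\cdot\,|E_j)$. In the time scale $a^2t$, the process $B$ is a Brownian motion with drift $\frac12$. So a climb fails with probability
\[
r_0=\frac{1-e^{-\delta}}{e^b-e^{-\delta}} .
\]
A reset fails with probability $\delta/(A-b)$. The probability $r$ that a cycle fails does not depend on $j$. As $A\to\infty$, the product $r\mu_k(A)$ tends to $\delta$ if $k=2$, and to $2\sinh(\delta/2)<\delta(1+\delta)$ if $k=3$. Hence, for large $A_0$ and $j_0$, all $N$ cycles succeed with probability
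\begin{equation}\label{succ}
(1-r)^N\ge\exp\Big(-\frac{(1+\delta)\delta N}{\mu_k(A)}\Big)\ge\exp\Big(-\frac{(1+\delta)^4j^2}{2s_1\mu_k(A)}\Big)\ge\exp\Big(-\frac{(1+\eta)j^2}{2s\mu_k(A)}\Big).
\end{equation}

{\bf Step 3: duration.} Condition further on the success of all $N$ cycles. By the strong Markov property, the durations of the climbs are independent and identically distributed. Let $\vartheta$ be the hitting time of $\delta$ by a Brownian motion with drift $\frac12$. It has mean $2\delta$ and finite variance. Each duration has the law of $\vartheta/a^2$, conditioned on an event of probability $1-r_0$.

The total climbing time $\Sigma$ therefore has mean $s_1(1+o(1))$ as $A\to\infty$, uniformly in $j$. Its variance is at most $CN/a^4\le C/N$. A reset has unconditional mean duration at most $N^{-2}$, so the total reset time has conditional mean at most $2/N$ for large $A$. Enlarge $A_0$ and $j_0$. By the Chebyshev and Markov inequalities, with conditional probability at least $\frac12$,
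\[
\Sigma\ge(1-\delta)s_1\qquad\text{and}\qquad\rho\le\delta s+s_1+\delta s=s .
\]
A successful reset increases $W$. On this event, therefore,
\[
W_\rho\ge\frac{N\delta}{a}+\frac{a\Sigma}{2}\ge\Big(1-\frac\delta2\Big)as_1\ge j .
\]
After $\rho$ the process $W$ has no drift, so $W_s\ge W_\rho$ with conditional probability at least $\frac12$. Multiplying these two factors $\frac12$ by $R(E_j)=1/(4j^2)$ and by \eqref{succ} proves the lemma.
\end{proof}

All our examples have the same forward equation. Given $s\in(0,T)$, put $t_0=T-s$ and $V=[0,1]$, and let
\begin{equation}\label{fwd}
dX=\one_{\{t<t_0\}}\,v\,dt+\one_{\{t\ge t_0\}}\,LX\,dW,\qquad X(0)=0 .
\end{equation}
Then $X(T)=S\ell$, where the variables
\[
S=\int_0^{t_0}v\,dt,\qquad \ell=\exp\big(L(W_T-W_{t_0})-\tfrac12L^2s\big)
\]
are independent. We take $D_0=D$ and $D_1=0$. We let $\gamma_\theta=\gamma$ be smooth, compactly supported and equal to the identity on $[-1,D+1]$.

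\begin{theorem}[failure of the maximum principle]\label{counter}
Let $k\in\{1,2,3\}$. If $k\ne1$, assume that $\pi$ has moments of all orders. Let $\bar\tau_k<s<T$ and $\sqrt{\bar\tau_k/s}<\alpha<1$. There are $c,\varepsilon>0$ and a problem of class $k$ satisfying Assumption \ref{ass}, with forward equation \eqref{fwd}, generator $f_\theta=\kappa_\theta g_k(z)$ and $\kappa_\theta$ of law $\pi$, such that:
\begin{enumerate}[\rm(i)]
\item $J(v)-J(0)\ge c\,\E[S^\alpha]$ for all $v\in\Vad$. The optimal controls are exactly those that vanish almost everywhere on $[0,t_0)\times\Omega$.
\item Along every optimal control and for every $\theta$, we have $\E|p_\theta(t)|=1$, $q_\theta=-\varepsilon$, $r_\theta=0$, and $\Lambda_\theta=-\varepsilon$ on $[0,t_0)$.
\end{enumerate}
In particular, the second inequality in \eqref{mp}, with $v=1$, is false almost everywhere on $[0,t_0)\times\Omega$. If $k=1$, all coefficients are deterministic and only the generator depends on $\theta$.
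\end{theorem}

\begin{proof}
Choose $s'\in(\bar\tau_k,s)$ with $\varrho:=\sqrt{s'/s}<\alpha$, and $\eta\in(0,1)$ with $(1+2\eta)e^\eta\varrho<\alpha$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.

We shall choose $\Phi_\theta$ with $\pa_x\Phi_\theta(0)=0$, and nonnegative nondecreasing functions $y_\theta$ on $[0,\infty)$, such that
\begin{equation}\label{goal}
Y^v_\theta(0)-Y^0_\theta(0)\ge\E[y_\theta(S)],\qquad \int_\Theta y_\theta(a)\,Q(d\theta)\ge c_0a^\alpha\quad(0\le a\le t_0),
\end{equation}
for some $c_0>0$. By monotonicity it suffices to prove the second inequality for small $a>0$.

{\bf Step 1: class 1.} Take $\Theta=[0,\infty)$, $\kappa_\theta=\theta$, $Q=\pi$ and $\Phi=D\psi$. Then $Y^0_\theta=0$ and $Y^v_\theta(0)=\theta^{-1}\log\E[e^{\theta D\psi(S\ell)}]$ for $\theta>0$. Put $y_0=0$ and
\[
y_\theta(a)=\theta^{-1}\log\E\big[e^{\theta D\psi(a\ell)}\big]\ge D+\theta^{-1}\log\PP(a\ell\ge1).
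\]
Conditioning on $\cF_{t_0}$ and using Jensen's inequality gives the first part of \eqref{goal}.

For small $a$, the Gaussian tail estimate gives $-\log\PP(a\ell\ge1)\le(1+\eta)(\log a)^2/(2L^2s)$. Thus $y_\theta(a)\ge D\eta/(1+2\eta)$ whenever
\[
\theta>\kappa(a):=\frac{(1+2\eta)(\log a)^2}{2L^2sD}.
\]
These $\theta$ have measure at least $1/w_1(\kappa(a),s')=a^{\varrho\sqrt{1+2\eta}}\ge a^\alpha$. This proves \eqref{goal}.

{\bf Step 2: classes 2 and 3.} Apply Lemma \ref{claims} to the Brownian motion $W_{t_0+\cdot}-W_{t_0}$. Let
\[
\Theta=\big\{\theta=(i,\kappa):\ i\in\{0,1,2,\dots\},\ i\eta\le D\kappa\le(i+1)\eta\big\},
\]
a closed subset of $\R^2$. Put $\kappa_\theta=\kappa$ and $A_\theta=(i-1)\eta$. Let $Q$ be the image of $\pi$ under $\kappa\mapsto(\lfloor D\kappa/\eta\rfloor,\kappa)$. Define
\begin{equation}\label{Phi}
\Phi_\theta(x)=\frac{\xi_{A_\theta}+\eta\psi(x)}{\kappa}\quad\text{if }A_\theta\ge A_0,\qquad \Phi_\theta=0\quad\text{otherwise}.
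\end{equation}
Since $D\kappa-2\eta\le A_\theta\le D\kappa-\eta$, we have $0\le\Phi_\theta\le D$, and Assumption \ref{ass} holds. After enlarging $A_0$, we also have $\mu_k(A_\theta)\ge e^{-\eta}\mu_k(D\kappa)$ whenever $A_\theta\ge A_0$.

If $A_\theta<A_0$, put $y_\theta=0$. Otherwise write $R=R_{A_\theta}$. By homogeneity, $(\kappa Y^v_\theta,\kappa Z^v_\theta)$ solves \eqref{U}. For $v=0$ it is the solution from Lemma \ref{claims}, extended to $[0,t_0]$ by a constant with $Z=0$. Put $\Delta=\kappa(Y^v_\theta-Y^0_\theta)$ and $\zeta=\kappa(Z^v_\theta-Z^0_\theta)$. Since $g_k'$ is $1$-Lipschitz,
\[
d\Delta=-h\,dt+\zeta\,dW^R,\qquad |h|\le\tfrac12\zeta^2,
\]
where $W^R=W-\int_0^\cdot g_k'(\kappa Z^0_\theta)\,dt$ is an $R$-Brownian motion. Hence $e^{-\Delta}$ is a bounded $R$-submartingale, and
\[
\Delta_0\ge-\log\E^R\big[e^{-\eta\psi(S\ell)}\big]\ge(1-e^{-\eta})\,R(S\ell\ge1).
\]
The pair $(\ell,dR/d\PP)$ is independent of $\cF_{t_0}$. So the first part of \eqref{goal} holds with
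\[
y_\theta(a)=(1-e^{-\eta})\,\kappa^{-1}R_{A_\theta}(a\ell\ge1).
\]

For small $a$, put $j=\lceil L^{-1}\log(1/a)+Ls/2\rceil$, and define $\kappa(a)$ by $\mu_k(D\kappa(a))=j/(L\sqrt{ss'})$. Both tend to infinity as $a\to0$. The inequality $W_T-W_{t_0}\ge j$ implies $a\ell\ge1$. For all $\theta$ with $\kappa>\kappa(a)$, Lemma \ref{claims} therefore gives
\[
R_{A_\theta}(a\ell\ge1)\ge\frac1{16j^2}\exp\big(-\tfrac12(1+\eta)e^\eta\varrho Lj\big).
\]
The set $E=(\kappa(a),\infty)$ satisfies $\pi(E)\ge1/w_k(\kappa(a),s')=e^{-\varrho Lj/2}$. By H\"older's inequality,
\[
\int_E\kappa^{-1}\,\pi(d\kappa)\ge\pi(E)^{1+\eta}\Big(\int\kappa^{1/\eta}\,\pi(d\kappa)\Big)^{-\eta}.
\]
Together these estimates give $\int y_\theta(a)\,dQ\ge cj^{-2}\exp(-(1+\eta)e^\eta\varrho Lj)$. As $Lj=\log(1/a)+O(1)$ and $(1+\eta)e^\eta\varrho<\alpha$, we obtain \eqref{goal}.

{\bf Step 3: conclusion.} Put $\varepsilon=c_0/(2T^{1-\alpha})$ and $\phi(x)=-\varepsilon\tanh x$. Then
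\[
\E[\phi(S\ell)]\ge-\varepsilon\E[S]\ge-\tfrac12c_0\E[S^\alpha].
\]
With \eqref{goal}, this proves the inequality in (i). The control has no effect after $t_0$, so the description of the optimal controls follows.

Along an optimal control $\bar X=0$ and $p_\theta=-\Gamma_\theta$, where $\Gamma_\theta$ is a martingale. Since $\pa_x\Phi_\theta(0)=0$, the backward equation in \eqref{adj} is
\[
-dq_\theta=\one_{\{t\ge t_0\}}Lr_\theta\,dt-r_\theta\,dW,\qquad q_\theta(T)=-\varepsilon .
\]
Its solution is $(-\varepsilon,0)$. Finally $\Lambda_\theta=\one_{\{t<t_0\}}q_\theta$, which proves (ii).
\end{proof}

\begin{remark}\label{sharpholder}
Suppose that $\pi$ has a regular tail, that $\tau_k<T$, and that $\pi$ has all moments if $k\ne1$. By Proposition \ref{holder}, the cost of every problem of class $k$ is H\"older continuous in the supremum norm, with every positive exponent below $\sqrt{\tau_k/T}$. Theorem \ref{counter}(i), applied to small constant controls with $s$ close to $T$, shows that every exponent above $\sqrt{\tau_k/T}$ fails for some problem.
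\end{remark}

For an irregular tail, $\tau_k$ may be smaller than $\bar\tau_k$. We do not claim that a wrong sign can occur in the intermediate range. Nevertheless Theorem \ref{MP} cannot be extended, because the integral in \eqref{mp} can diverge.

\begin{proposition}\label{diverge}
Let $\pi$ be any law on $[0,\infty)$, let $k\in\{1,2,3\}$ and let $\tau_k<s<T$. There is a problem of class $k$ satisfying Assumption \ref{ass}, with forward equation \eqref{fwd} and $\kappa_\theta$ of law $\pi$, for which $\bar v=0$ is optimal and $\int|\Lambda_\theta(t)|\,Q(d\theta)=\infty$ for all $t<t_0$.
\end{proposition}

\begin{proof}
Choose $s'\in(\tau_k,s)$ and $\eta\in(0,1)$ with $(1-\eta)e^{-\eta}s>s'$. For $k=2,3$ take the claims of Lemma \ref{claims}, shifted to $[t_0,T]$. The choice $j=\lceil Ls\mu_k(A)\rceil$ gives, for large $A$,
\[
\E^{R_A}[\ell]\ge c\,\mu_k(A)^{-2}\exp\big(\tfrac12(1-\eta)L^2s\,\mu_k(A)\big).
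\]
For $k=1$ take $A_0=1$ and $\xi_A=A\one_E$, where $E=\{W_T-W_{t_0}\ge\sqrt{2sA}\}$. The measure associated with $g_1$ is then $dR_A=e^{\xi_A}d\PP/\E[e^{\xi_A}]$. Since $cA^{-1/2}e^{-A}\le\PP(E)\le e^{-A}$,
\[
\E^{R_A}[\ell]\ge cA^{-1/2}\exp\big(L\sqrt{2sA}\big).
\]
In all three cases use $\Theta$, $Q$ and \eqref{Phi} from the previous proof, with $\psi$ replaced by $(1+\tanh)/2$. Take $f_\theta=\kappa g_k$ and $\phi=0$. Since $X(T)\ge0$ and $\Phi_\theta$ is nondecreasing, the linearization \eqref{lin} shows that $\bar v=0$ is optimal.

By \eqref{Ups}, \eqref{dual} and independence, for $t<t_0$ and $A_\theta\ge A_0$,
\[
\Lambda_\theta(t)=\frac{\eta}{2\kappa}\,\E^{R_{A_\theta}}[\ell].
\]
For large $\kappa$ this is at least $w_k(\kappa,s')$. Its $\pi$-integral is infinite because $s'>\tau_k$.
\end{proof}

\begin{corollary}\label{iff}
Fix $L,D,T>0$, a class $k$ and a law $\pi$ on $[0,\infty)$. Consider all problems of class $k$, in any dimensions, that satisfy Assumption \ref{ass} with these constants and have a single prior under which $\kappa_\theta$ has law $\pi$. Every optimal control of every such problem satisfies \eqref{mp} almost everywhere on $[0,T]\times\Omega$ if and only if $T\le\tau_k$.
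\end{corollary}

\begin{proof}
If $T\le\tau_k$, apply Theorem \ref{MP}. Otherwise apply Proposition \ref{diverge} with $s\in(\tau_k,T)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BC} P. Briand and F. Confortola, BSDEs with stochastic Lipschitz condition and quadratic PDEs in Hilbert spaces, \emph{Stochastic Process. Appl.} 118 (2008).
\bibitem{CXZ} Y. Chen, C. Xing and X. Zhang, $L^p$ solution of general mean-field BSDEs with continuous coefficients, \emph{Acta Math. Sci.} 40 (2020).
\bibitem{DL} F. Delarue and P. Lavigne, Robust mean field control: stochastic maximum principle and variational mean field games, arXiv:2604.21641.
\bibitem{DS} S. Desmettre and M. Steffensen, Equilibrium investment with random risk aversion, \emph{Math. Finance} 33 (2023).
\bibitem{GKLT} M. Goovaerts, R. Kaas, R. Laeven and Q. Tang, A comonotonic image of independence for additive risk measures, \emph{Insurance Math. Econom.} 35 (2004).
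\bibitem{HWZ} T. Hao, J. Wen and Q. Zhang, A local maximum principle for robust optimal control problems of quadratic BSDEs, arXiv:2401.07029.
\bibitem{Hu} M. Hu, Stochastic global maximum principle for optimization with recursive utilities, \emph{Probab. Uncertain. Quant. Risk} 2 (2017).
\bibitem{HJX} M. Hu, S. Ji and R. Xu, A global stochastic maximum principle for forward-backward stochastic control systems with quadratic generators, \emph{SIAM J. Control Optim.} 60 (2022).
\bibitem{HW} M. Hu and F. Wang, Maximum principle for stochastic recursive optimal control problem under model uncertainty, \emph{SIAM J. Control Optim.} 58 (2020).
\bibitem{HIM} Y. Hu, P. Imkeller and M. M\"uller, Utility maximization in incomplete markets, \emph{Ann. Appl. Probab.} 15 (2005).
\bibitem{HLW} Y. Hu, F. Li and J. Wen, A global stochastic maximum principle for forward-backward stochastic control systems with quadratic convex generator and unbounded terminal condition, arXiv:2609.21451.
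\bibitem{Kaz} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.
\bibitem{Kob} M. Kobylanski, Backward stochastic differential equations and partial differential equations with quadratic growth, \emph{Ann. Probab.} 28 (2000).
\bibitem{MPST} X. Mu, L. Pomatto, P. Strack and O. Tamuz, Monotone additive statistics, \emph{Econometrica} 92 (2024); arXiv:2102.00618.
\bibitem{Os} A. Os\c{e}kowski, \emph{Sharp Martingale and Semimartingale Inequalities}, Birkh\"auser, 2012.
\bibitem{P90} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990).
\bibitem{P93} S. Peng, Backward stochastic differential equations and applications to optimal control, \emph{Appl. Math. Optim.} 27 (1993).
\bibitem{RE} R. Rouge and N. El Karoui, Pricing via utility maximization and entropy, \emph{Math. Finance} 10 (2000).
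\end{thebibliography}

\end{document}
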